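\documentclass[onecolumn,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pen}{Pen}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\aalg}{\alpha_{\mathrm a}}
\newcommand{\astat}{\alpha_{\mathrm s}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Learned features break replica symmetry in deep Bayesian linear regression with shared weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Learning curves of Bayesian neural networks are usually computed by assuming replica symmetry. This assumption is safe for random feature models, but its status is unclear once the hidden layers are trained. Here, we study deep linear networks whose hidden weights are shared across input patches, trained on isotropic Gaussian data, when the number of patches, their dimension, and the widths are proportional. We prove that learning features can break replica symmetry. At low temperature, and when the labels are mostly unexplainable, this happens at every depth if the network has a bottleneck. It also happens at arbitrarily large widths if the network is deep and its prior scale is small. The cause is a gap between the statistical and algebraic dimensions of the set of low-rank matrices. Conversely, for fixed hyperparameters we prove that replica symmetry holds above a finite width ratio, at any depth and under prior mismatch, and we characterize the learning curve. In this phase, weight sharing separates learned from random features at first order in the inverse width.
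\end{abstract}

\maketitle

\section{Introduction}

A trained neural network adapts its features to the data, while a kernel machine does not. In the Bayesian setting this difference disappears at infinite width \cite{neal,lee}, so a theory of feature learning must treat widths that are comparable to the other dimensions of the problem. Deep linear networks are the main class of models for which this has been possible \cite{li,ztp,hanin,bassetti}.

Zavatone-Veth, Tong, and Pehlevan \cite{ztp} isolated the effect of feature learning by comparing two versions of one architecture: a random feature (RF) model with frozen hidden layers, and a neural network (NN) in which every layer is trained. They found that the two learning curves agree to first order in the inverse width, and that a bottleneck produces a divergence only in the RF model. Their calculation assumed replica symmetry (RS), which says that the overlap between two posterior samples concentrates. They observed that log-concavity protects this assumption for random features but not for learned ones, and asked whether deep linear NNs can display replica symmetry breaking (RSB).

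In the fully connected scalar-output network of \cite{ztp}, all upper layers act through a single random scale, and the zero-temperature posterior has since been computed exactly \cite{hanin}. One scale leaves little room for either RSB or useful features. We therefore keep the data model, scalar output, and Gaussian priors of \cite{ztp}, and make one change: the input is cut into $k$ patches that share the hidden weights. The original model is the case $k=1$. When $k$ is proportional to the patch dimension, the network has an extensive number of feature parameters to learn.

In this work, we prove that this model has both RSB and RS phases. Our main results are that a bottleneck breaks replica symmetry at any depth (Theorem~\ref{thm:bottleneck}), and that sufficient depth breaks it without a bottleneck, however wide the layers (Theorem~\ref{thm:depth}). In both cases we give an explicit lower bound on the range of data densities affected. The proofs need neither replicas nor a Parisi formula.

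We then show that, at fixed hyperparameters, wide networks of any depth are replica symmetric. Their learning curve reduces to a matrix denoising problem, for a teacher that need not be drawn from the prior (Theorem~\ref{thm:rs}). Expanding this result shows that the first-order agreement between RF and NN models does not survive weight sharing (Theorem~\ref{thm:gap}). All proofs are given in the appendices.

\section{Problem setting}

We write $M\cdot M'=\tr M^\top M'$. The Frobenius, operator, and nuclear norms are $\nm{\cdot}$, $\nm{\cdot}_{\op}$, and $\nm{\cdot}_*$, and $s_1(M)\ge s_2(M)\ge\cdots$ are the singular values of $M$.

\subsection{Models and priors}

An input is a matrix $X\in\mathbb R^{d\times k}$ whose columns are the patches. With $N=dk$, every model computes $g_W(X)=W\cdot X/\sqrt N$. Following \cite{ztp}, we compare three parameterizations.
\begin{itemize}
\item[(LR)] In linear regression, $W$ has independent $\mathcal N(0,\sigma^2)$ entries under the prior.
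\item[(RF)] In the random feature model,
\begin{equation}\label{eq:model}
W=\frac{\sigma}{\sqrt{n_1\cdots n_\ell}}\,U_1\cdots U_\ell V,\qquad
U_l\in\mathbb R^{n_{l-1}\times n_l},\quad V\in\mathbb R^{n_\ell\times k},\quad n_0=d .
\end{equation}
All entries are independent standard Gaussians, and only $V$ is trained.
\item[(NN)] The neural network has the same form and prior, and all its layers are trained.
\end{itemize}
Thus \eqref{eq:model} is a linear convolutional network with non-overlapping patches and $n_l$ channels in layer $l$.

\subsection{Data and posterior}

The inputs $X_1,\dots,X_p$ have independent standard Gaussian entries. The labels are $y_\mu=g_{W_*}(X_\mu)+\eta\xi_\mu$, with standard Gaussian noise $\xi_\mu$ and a deterministic teacher satisfying $\nm{W_*}^2=N$. Equivalently $y=AW_*+\eta\xi$, where $A$ is a $p\times N$ matrix with independent $\mathcal N(0,1/N)$ entries that acts on vectorized matrices. At temperature $\tau=1/\beta>0$, the partition function is
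\begin{equation}
\mathcal Z=\E_{\mathcal W}\exp\bigl(-\nm{y-AW}^2/2\tau\bigr),
\end{equation}
where $\E_{\mathcal W}$ is the prior average over trained weights. We write $\av{\cdot}$ for the posterior average and $\E$ for the average over quenched randomness.

\subsection{Observables in the thermodynamic limit}

We let $d\to\infty$ at fixed depth, with
\begin{equation}
k/d\to\kappa,\qquad n_l/d\to\gamma_l,\qquad p/N\to\alpha ,
\end{equation}
all limits lying in $(0,\infty)$. The smallest width is $n_{\min}$, and its ratio is $\gamma_{\min}$. Let $\Sigma$ be the $N\times N$ posterior covariance of $W$. The generalization error of a posterior sample is
\begin{equation}
\epsilon=\epsilon^b+\epsilon^v,\qquad
\epsilon^b=\frac1N\E\nm{\av W-W_*}^2,\qquad \epsilon^v=\frac1N\E\tr\Sigma .
\end{equation}

For independent posterior samples $W^1$ and $W^2$, define
\begin{equation}
\mathcal V_p=\E\Bigl\langle\Bigl(\frac{(W^1-\av W)\cdot(W^2-\av W)}{N}\Bigr)^2\Bigr\rangle=\frac{\E\tr\Sigma^2}{N^2}.
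\end{equation}
The replica overlap $(W^1-W_*)\cdot(W^2-W_*)/N$ has posterior variance $(\tr\Sigma^2+2b^\top\Sigma b)/N^2$, where $b=\av W-W_*$. So if $\mathcal V_p$ stays away from zero, the overlap fluctuates within the posterior of a single dataset. This is what we mean by RSB. It cannot come from the internal symmetries of the network, which leave $W$ unchanged. For the LR and RF models, $\Sigma$ is dominated by the prior covariance, and $\mathcal V_p=\mathcal O(1/N)$ always.

The overlap can also fluctuate at an isolated first-order transition. To exclude that possibility, we measure the total length of the data densities in an interval $I$ at which RSB occurs:
\begin{equation}
\mathcal G(I)=\lim_{c\downarrow0}\ \liminf_{d\to\infty}\ \frac1N\,\#\{p:\ p/N\in I,\ \mathcal V_p\ge c\}.
\end{equation}

\section{Replica symmetry breaking in the NN model}

\subsection{Algebraic and statistical dimension}

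For $0\le r\le\min\{1,\kappa\}$, the matrices of rank at most $rd$ form a cone. Its algebraic dimension and its statistical dimension \cite{almt}, divided by $N$, tend to
\begin{equation}
\aalg(r)=\frac{r(1+\kappa-r)}{\kappa},\qquad
\astat(r)=\lim_{d\to\infty}\frac1N\E\sum_{i\le rd}s_i(Z)^2 ,
\end{equation}
where $Z$ is a standard Gaussian $d\times k$ matrix. The Marchenko--Pastur law determines $\astat$, which is concave with $\astat'(0)=(1+\sqrt\kappa)^2/\kappa$. In particular $\astat\le4\aalg$. The two notions of dimension agree for a linear subspace. Here they do not: we show in Appendix~\ref{app:rsb} that
\begin{equation}\label{eq:dimgap}
\astat(r)-\aalg(r)\ \ge\ \frac{r(1-r)(\kappa-r)}{\kappa(1+\sqrt\kappa)^2}.
\end{equation}

\subsection{Networks with a bottleneck}

The largest fraction of the label variance that the network can explain is
\begin{equation}
\varsigma^2=\frac{1}{N(1+\eta^2)}\sum_{i\le n_{\min}}s_i(W_*)^2 .
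\end{equation}

\begin{theorem}\label{thm:bottleneck}
For every $\delta\in(0,1/2)$ there is $\varsigma_0>0$, depending only on $\delta$, with the following property. Let $\gamma_{\min}<\min\{1,\kappa\}$ and $\varsigma\le\varsigma_0$, and evaluate $\aalg$ and $\astat$ at $r=\gamma_{\min}$. Then for every depth $\ell\ge1$, every $\sigma>0$, and all sufficiently small $\tau>0$, the NN model satisfies
\begin{equation}
\mathcal G\bigl([(1+\delta)\aalg,\ \aalg/\delta]\bigr)\ \ge\ \astat-(1+20\delta)\aalg .
\end{equation}
\end{theorem}

By \eqref{eq:dimgap}, the right side is positive for small $\delta$. Every bottleneck therefore causes RSB at low temperature once the label noise is large enough.

Label noise is not needed if the bottleneck is narrow. The ratio $\astat/\aalg$ stays away from one as $r\downarrow0$, so one value of $\delta$ serves for all small $\gamma_{\min}$. If $\nm{W_*}_{\op}\le B\sqrt d$, then $\limsup\varsigma^2\le B^2\gamma_{\min}/\kappa$. Hence all sufficiently narrow networks have an RSB phase, for every such teacher and every $\eta\ge0$.

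\subsection{Deep networks without a bottleneck}

A deep Gaussian prior of small scale acts approximately as a penalty on the rank \cite{jacot}. This soft constraint also breaks replica symmetry.

\begin{theorem}\label{thm:depth}
Fix $\kappa$ and $\Lambda\in\bigl(1+\kappa,(1+\sqrt\kappa)^2\bigr)$, and put
$\Omega=\max_r\{\astat(r)-\Lambda r/\kappa\}>0$.
For every sufficiently small $\delta>0$ there are $\ell_0$ and $\eta_0$ with the following property. Take $\ell\ge\ell_0$, $\eta\ge\eta_0$, any teacher, and any ratios $\gamma_l\ge\min\{1,\kappa\}$. Then for all sufficiently small $\sigma$, at the temperature
\begin{equation}\label{eq:temp}
\tau=\frac{\Lambda(1+\eta^2)}{\ell+1}\Bigl(\frac{\sigma^2}{(1+\eta^2)\gamma_1\cdots\gamma_\ell}\Bigr)^{1/(\ell+1)},
\end{equation}
the NN model satisfies $\mathcal G([\delta,1/\delta])\ge\Omega-4\delta$.
\end{theorem}

The depth $\ell_0$ does not depend on the widths. No finite amount of overparameterization removes the RSB phase of a sufficiently deep network.

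\subsection{Origin of the broken phase}

The idea is clearest for a bottleneck at zero temperature, with pure-noise labels of unit variance. Suppose that a new example has residual $r_0$ before it is added to the training set. Under RS, its residual afterwards is $r=r_0/u$ for some susceptibility $u\ge1$, and the minimal loss rises by $ur^2$. Because the model class is a cone, the residuals are orthogonal to the fitted values, so $\E\,ur^2=\E\,ury=\E\,r_0y=1$. Thus RS forces each example to add exactly one unit of loss, as in ordinary least squares.

The loss per dimension is positive for all $\alpha>\aalg$, and at large $\alpha$ it is at most about $\alpha-\astat$. A curve of slope one cannot do both, since $\astat>\aalg$. The slope must fall short on a set of length at least $\astat-\aalg$, and there RS fails.

\section{Learning curves for wide models}

\subsection{Reduction to matrix denoising}

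Suppose that we observe $Y=W_*+\sqrt v\,Z$ and form a posterior from the model's own prior and the likelihood $\exp(-\nm{Y-W}^2/2t)$. Let $\mathsf q(t,v)$ and $\mathsf z(t,v)$ be the values of $\epsilon^b$ and $\epsilon^v$ in this denoising problem, which involves no training inputs.

\begin{theorem}\label{thm:rs}
Fix $\ell$, positive $\kappa,\alpha,\sigma,\tau,B,M$, and $\eta\ge0$, and let $\nm{W_*}_{\op}\le B\sqrt d$. There is $\gamma_0<\infty$ such that, if $\gamma_{\min}\ge\gamma_0$, the NN model has $\mathcal V_p\to0$, and $(q,z)=(\epsilon^b,\epsilon^v)$ is bounded and satisfies
\begin{equation}\label{eq:rs}
q=\mathsf q(t,v)+o(1),\qquad z=\mathsf z(t,v)+o(1),\qquad t=\frac{\tau+z}{\alpha},\qquad v=\frac{\eta^2+q}{\alpha}.
\end{equation}
Every sequence $(q,z)\in[0,M]^2$ satisfying \eqref{eq:rs} differs from $(\epsilon^b,\epsilon^v)$ by $o(1)$.
\end{theorem}

This is consistent with Theorem~\ref{thm:depth}, in which $\sigma$ and $\tau$ are chosen after the widths.

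\subsection{Generalization gap at large width}

For the LR model, the denoiser multiplies $Y$ by $a=\sigma^2/(\sigma^2+t)$, and \eqref{eq:rs} becomes
\begin{equation}\label{eq:lr}
\alpha=a+\frac\tau t,\qquad
\epsilon^v_{\rm LR}(\sigma^2)=ta,\qquad
\epsilon^b_{\rm LR}(\sigma^2)=\frac{\alpha(1-a)^2+a^2\eta^2}{\alpha-a^2}.
\end{equation}
With $a,t,v$ at these LR values, define
\begin{equation}
\lambda=\sum_{l=1}^\ell\frac1{\gamma_l},\qquad
\Gamma=\frac{\alpha a^2(1-a)^2}{\alpha-a^2},\qquad
\chi=\frac1k\tr\Bigl(\frac{W_*^\top W_*}{d}\Bigr)^2-1-\kappa .
\end{equation}
The statistic $\chi$ measures how strongly the teacher reuses the same directions across patches. It tends to zero for a teacher with independent Gaussian entries, and to $\kappa/r-1-\kappa$ for one with $rd$ equal nonzero singular values.

\begin{theorem}\label{thm:gap}
In the setting of Theorem~\ref{thm:rs}, up to errors $\mathcal O(\lambda^{3/2})+o(1)$,
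\begin{align}
\epsilon^v_{\rm RF}&=\epsilon^v_{\rm LR}(u_{\rm RF}\sigma^2),&
\epsilon^b_{\rm RF}&=\epsilon^b_{\rm LR}(u_{\rm RF}\sigma^2)+\lambda\Gamma(1+v),\\
\epsilon^v_{\rm NN}&=\epsilon^v_{\rm LR}(u_{\rm NN}\sigma^2),&
\epsilon^b_{\rm NN}&=\epsilon^b_{\rm LR}(u_{\rm NN}\sigma^2)-\frac{2\lambda\Gamma\chi}{\sigma^2+t},
\end{align}
where $u_{\rm RF}=1-\lambda a$ and $u_{\rm NN}=1+\lambda a(1+\kappa)\bigl(\frac{1+v}{\sigma^2+t}-1\bigr)$.
\end{theorem}

When the scales are matched, so that $\sigma=1$ and $\tau=\eta^2$, this gives
\begin{equation}\label{eq:matched}
\epsilon_{\rm RF}-\epsilon_{\rm NN}=\epsilon^b_{\rm LR}-\epsilon^b_{\rm NN}=\frac{2\lambda\Gamma\chi}{1+t}
\end{equation}
to the same accuracy. The first-order gap is then proportional to the structure that the patches share.

The advantage is not confined to the RF model. Give the teacher uniformly random singular vectors. Any predictor that is linear in the labels then has the same average risk as for a standard Gaussian teacher, because the two teachers have equal second moments. For the Gaussian teacher, the matched LR posterior mean is optimal. So if $\liminf\chi>0$, the posterior mean of every sufficiently wide NN beats kernel ridge regression with any fixed kernel.

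To compare with \cite{ztp}, take $\alpha<1$ and let $\tau\downarrow0$ in the first-order coefficients. With $m=(1-\alpha)(1-\sigma^2)+\eta^2$, the corrections become
\begin{equation}
\epsilon_{\rm RF}-\epsilon_{\rm LR}\simeq\lambda\alpha m,\qquad
\epsilon_{\rm NN}-\epsilon_{\rm LR}\simeq\lambda\alpha\Bigl[(1+\kappa)m-\frac{2\alpha^2(1-\alpha)}{\sigma^2}\chi\Bigr].
\end{equation}
A single patch corresponds to $\kappa=\chi=0$, where both expressions reduce to the common correction found there.

\section{Discussion and conclusions}

\subsection{Summary of results}

With shared weights, random and learned features differ in three ways.
\begin{itemize}
\item RF models are always replica symmetric. An NN with a bottleneck has a low-temperature RSB phase, whose extent is bounded below in terms of the gap between two notions of dimension.
\item Sufficiently deep NNs have an RSB phase even without a bottleneck, at any widths.
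\item At fixed hyperparameters, wide NNs are replica symmetric. They exploit structure shared between patches at first order in the inverse width, and RF models do not.
\end{itemize}

\subsection{Prior work}

Fully connected Bayesian linear networks were analyzed in \cite{li,ztp,hanin}. That weight sharing enables feature learning at finite width was shown with methods from physics by Naveh and Ringel \cite{naveh} and by Aiudi \emph{et al.} \cite{aiudi}. Bassetti and colleagues proved mixture representations and large deviation principles for convolutional networks, with limits taken at a fixed number of spatial positions \cite{bassetti,bassetti2}.

For $\ell=1$, our model is the bilinear sequence regression model of Erba \emph{et al.} \cite{erba}. They computed its Bayes-optimal error and left the case of mismatched width open. Xu \emph{et al.} \cite{xu} proved their formula. Both works draw the teacher from the prior, a setting in which the Nishimori identities enforce RS. Away from that setting, RS has been established using log-concavity \cite{bps,bcps}, and has been adopted as an \emph{Ansatz} for rank-constrained priors \cite{giorlandino}. Replica calculations predict an instability for $\ell_0$ regression \cite{kabashima}. We know of no earlier proof of RSB for the posterior of a deep linear network.

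Several of our tools are borrowed. The strategy of assuming that the overlap concentrates and deriving an impossible free energy is due to Pastur and Shcherbina \cite{pastur}, and Gaussianity of cavity fields under that assumption is standard \cite{talagrand}. Appendix~\ref{app:logconcave} follows the Hamilton--Jacobi approach of Guerra and Mourrat \cite{guerra,mourrat}. Appendix~\ref{app:local} adapts to posteriors the idea that a restricted isometry can offset a nonconvex penalty \cite{loh}.

\subsection{Outlook}

Our theorems bound the total length of the RSB region, but do not locate its boundary or identify the overlap distribution. They also require the labels to be mostly unexplainable. The thresholds $\ell_0$ and $\gamma_0$ are not explicit, and $\gamma_0$ depends on the temperature. It would be interesting to know whether two hidden layers suffice for RSB without a bottleneck, since that is the first depth at which the induced penalty is nonconvex. Finally, the RSB argument rests mainly on homogeneity in each layer and on Gaussian cavity fields. ReLU networks have the first property, so establishing the second would be a natural step toward the nonlinear case.

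\appendix

\section{Proof of replica symmetry breaking}\label{app:rsb}

Throughout the appendices, $C$ and $c$ are positive constants independent of $d$. An event is \emph{rare} if its probability, under the joint law of the data and a posterior sample, is at most $e^{-cd}$ for large $d$.

Let $\theta=(\theta_1,\dots,\theta_L)$ list the $L=\ell+1$ weight matrices, and let $P=\mathcal O(N)$ be the number of weights. Put
\[
R=y-AW,\qquad \mathcal H=\nm R^2+\tau\nm\theta^2,\qquad
\hat\Phi_p=-2\tau\log\mathcal Z,\qquad \Phi_p=\E\hat\Phi_p .
\]
The sequence $\Phi_p$ is nonnegative and nondecreasing. For $b\in(0,1)$, a Gaussian integral and Jensen's inequality give
\begin{equation}\label{eq:tail}
\av{e^{(1-b)\mathcal H/2\tau}}\le e^{\hat\Phi_p/2\tau}\,b^{-P/2},\qquad
\hat\Phi_p\le\nm y^2+\sigma^2\nm A^2 .
\end{equation}
All moments of $\nm\theta$ are therefore polynomially bounded in $d$. So rare events can be discarded when averaging quantities of polynomial growth.

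In this appendix we divide $y,W,W_*,\sigma$ by $\sqrt{1+\eta^2}$, and $\tau$ by $1+\eta^2$. This multiplies $\mathcal V_p$ by a constant. Afterwards,
\begin{equation}\label{eq:weak}
\E y_\mu^2=1,\qquad |W\cdot W_*|\le\varsigma\sqrt N\,\nm W\quad\text{whenever }\operatorname{rank}W\le n_{\min}.
\end{equation}

\subsection{The gap between the two dimensions}

To prove \eqref{eq:dimgap}, let $0<r<\min\{1,\kappa\}$ and $m=\lfloor rd\rfloor$. Let $\Pi$ project onto the span of the first $m$ columns of $Z$, let $\Pi'$ project onto the row space of $\Pi Z$, and let $J$ project onto the last $k-m$ coordinates of $\mathbb R^k$. Then
\[
\sum_{i\le m}s_i(Z)^2\ge\nm{Z\Pi'}^2=\nm{\Pi Z}^2+\nm{(I-\Pi)ZJ\Pi'}^2 .
\]
The first term has mean $m(d+k-m)$. Given $\Pi Z$, the second has mean $(d-m)\tr(J\Pi')$. Finally,
$\tr(J\Pi')\ge\nm{\Pi ZJ}^2/\nm Z_{\op}^2$, and the right side is asymptotic to $m(k-m)/(\sqrt d+\sqrt k)^2$. Dividing by $N$ gives \eqref{eq:dimgap}.

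\subsection{The cost of one example under replica symmetry}

\begin{lemma}\label{lem:step}
For all $M,\delta>0$ there is $\zeta>0$ with the following property. Fix $\tau\le\zeta$. Suppose that along a sequence $d\to\infty$, with $p$ of order $N$, the posteriors for $p$ and for $p+1$ examples both satisfy:
\begin{enumerate}
\item[(H1)] outside a rare event, $\nm W^2\le MN$ and $\nm R^2\ge p/M$;
\item[(H2)] $\limsup|\E\av W\cdot W_*|/N\le\zeta$;
\item[(H3)] $\limsup\E\av{|R\cdot AW|}/p\le\zeta$.
\end{enumerate}
If $\mathcal V_p\to0$, then $\liminf(\Phi_{p+1}-\Phi_p)\ge1-\delta$.
\end{lemma}

\begin{proof}
Write $\av\cdot$ and $\av\cdot_+$ for the two posteriors, $\bar W=\av W$, and $(X,y)$ for the new example. Define
\[
r_0=y-g_{\bar W}(X),\quad h=g_{W-\bar W}(X),\quad r=r_0-h,\quad
z=\frac{\nm{W-\bar W}^2}{N},\quad u=1+\frac z\tau .
\]
Then $\av\cdot_+$ is $\av\cdot$ reweighted by $e^{-r^2/2\tau}$. By (H1), $\E r_0^4$ and $\E\av{r^4}$ are at most a constant $C_M$ for large $d$. Also $\av{r^4}_+\le\av{r^4}$, since the weight decreases with $r^2$. These bounds supply the uniform integrability used below.

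\emph{Step 1: the cavity field is Gaussian.} Let $\psi(h,z,r_0)$ be bounded and continuous, and let $\bar\psi(z,r_0)$ be its average over $h\sim\mathcal N(0,z)$. We claim that $\E\av{\psi-\bar\psi}^2\to0$.

Expand the square with two replicas, and average first over the new example. The result is a bounded continuous function of the covariance matrix of the Gaussian vector $(h^1,h^2,r_0)$, and it vanishes when that matrix is diagonal. The diagonal entries are tight by (H1). The covariance of $h^1$ and $h^2$ has mean square $\mathcal V_p$. The covariance of $h^1$ and $r_0$ has posterior mean square at most $(\tr\Sigma^2)^{1/2}\nm{W_*-\bar W}^2/N^2$. Both tend to zero in probability, which proves the claim.

The Gaussian average of $e^{-r^2/2\tau}$ is $w=u^{-1/2}e^{-r_0^2/2\tau u}$. Under the tilted Gaussian, $r$ has mean $r_0/u$ and variance at most $\tau$. Let $\av\cdot_\circ$ be $\av\cdot$ reweighted by $w$, and put $\phi=\min\{u,K\}$ for a constant $K\ge1$. By tightness, $\av w$ is bounded away from zero in probability. Applying the claim to numerators and denominators gives, up to $o(1)$,
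\begin{align}
\E\av{\phi r^2}_+&\le\E\av{r_0^2/u}_\circ+K\tau,&
\E\av{\phi ry}_+&=\E\bigl[\av{\phi/u}_\circ\,r_0y\bigr],\label{eq:c1}\\
\E\av{\phi^2r^2}_+&\le\E r_0^2+K^2\tau,&
\E\av{\phi^2}_+&=\E\av{\phi^2}_\circ.\label{eq:c2}
\end{align}
By Jensen's inequality, $-2\tau\log\av w=2\tau\log\av{1/w}_\circ\ge\av{r_0^2/u}_\circ$. Hence
\begin{equation}\label{eq:c3}
\Phi_{p+1}-\Phi_p=-2\tau\,\E\log\av{e^{-r^2/2\tau}}\ge\E\av{r_0^2/u}_\circ-o(1).
\end{equation}

\emph{Step 2: symmetry between examples.} Let $\rho\le1/\av{e^{-r^2/2\tau}}$ be the density of $\av\cdot_+$ with respect to $\av\cdot$. By Cauchy--Schwarz with two replicas,
\[
\nm{\av W_+-\bar W}^2/N\le\av{\rho^2}(\tr\Sigma^2)^{1/2}/N\longrightarrow0
\]
in probability. Since $\phi$ is a bounded Lipschitz function of $\sqrt z$, replacing $\bar W$ by $\av W_+$ in its definition changes the averages above by $o(1)$. After this replacement, $\phi$ is symmetric in the $p+1$ examples. Thus (H1) and (H3) give, up to $o(1)$,
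\begin{equation}\label{eq:c4}
\E\av{\phi^2r^2}_+=\frac{\E\av{\phi^2\nm R^2}_+}{p+1}\ge\frac{\E\av{\phi^2}_+}{M},\qquad
\E\av{\phi r(y-r)}_+=\frac{\E\av{\phi\,R\cdot AW}_+}{p+1}\le K\zeta .
\end{equation}

\emph{Step 3: conclusion.} Assume $K^2\tau\le1$. By \eqref{eq:c2} and \eqref{eq:c4}, $\E\av{\phi^2}_\circ\le C_M$, and so $\E\av{1_{u>K}}_\circ\le C_M/K^2$. By (H2), $\E r_0y=1-\E\bar W\cdot W_*/N\ge1-\zeta-o(1)$. Since $0\le1-\phi/u\le1_{u>K}$, Cauchy--Schwarz gives
\[
\E[\av{\phi/u}_\circ r_0y]\ge1-\zeta-C_M/K-o(1).
\]
Combining this with \eqref{eq:c3}, \eqref{eq:c1}, and \eqref{eq:c4},
\[
\liminf(\Phi_{p+1}-\Phi_p)\ge1-\zeta-C_M/K-K(\zeta+\tau).
\]
Choose $K$ large and then $\zeta$ small.
\end{proof}

\subsection{Bounds on the training loss}

\begin{lemma}\label{lem:lower}
For every $\delta>0$ there is $c_\delta>0$ with the following property. Let $\varsigma\le1/2$, $1\le m\le\min\{d,k,n_{\min}\}$, and $p\ge(1+\delta)D$, where $D=m(d+k-m)$. Outside a rare event, every $W$ of rank at most $m$ satisfies
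\[
\nm{y-AW}^2\ge c_\delta\,p\,(1+\nm W^2/N).
\]
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of unit vectors $(a,W/\sqrt N)$ with $a\in\mathbb R$ and $\operatorname{rank}W\le m$. At each point of $\mathcal S$, the entries of $ay-AW$ are independent Gaussians, of variance at least $1/2$ by \eqref{eq:weak}. Hence $\mathbb P(\nm{ay-AW}\le x\sqrt p)\le(Cx)^p$.

The rank-$m$ orthogonal projections in $\mathbb R^k$ have a $\rho$-net in operator norm of size $(C/\rho)^{m(k-m)}$, with $C$ absolute \cite{szarek}. Once the row space is fixed, $(a,W)$ ranges over a space of dimension $dm+1$. So $\mathcal S$ has a $\rho$-net of size $(C/\rho)^{D+1}$.

Unit matrices of rank at most $2m$ have Gaussian width at most $\sqrt{2m}(\sqrt d+\sqrt k)\le C\sqrt p$. By Chevet's inequality and Gaussian concentration \cite{vershynin}, $ay-AW$ is therefore $C_1\sqrt p$-Lipschitz on $\mathcal S$ outside a rare event, with $C_1$ absolute. The probability that some net point has $\nm{ay-AW}\le2C_1\rho\sqrt p$ is at most $(C/\rho)^{D+1}(C\rho)^p$. This is below $e^{-p}$ for a small $\rho=\rho(\delta)$. Otherwise $\nm{ay-AW}\ge C_1\rho\sqrt p$ throughout $\mathcal S$, and the claim follows by homogeneity.
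\end{proof}

\begin{lemma}\label{lem:upper}
Let $0<r\le\min\{1,\kappa,\gamma_{\min}\}$ and $\astat=\astat(r)$. With probability tending to one, there is $W_0$ of rank at most $\min\{rd,n_{\min}\}$ such that $\nm{W_0}^2\le N$, $\nm{W_0}_{\op}\le(2+\sqrt\kappa)\sqrt{d/\alpha}$, and
\[
\nm{y-AW_0}^2/N\le\alpha-\astat+\astat^2/\alpha+C\varsigma\alpha+o(1),
\]
with $C$ absolute.
\end{lemma}

\begin{proof}
Let $y'$ be an independent standard Gaussian vector. The inputs $X_\mu+(y'_\mu-y_\mu)W_*/\sqrt N$ are standard Gaussian and independent of $y$. Their design matrix $\tilde A$ satisfies $(\tilde A-A)W=(y'-y)\,W\cdot W_*/N$.

The matrix $Z=\sqrt N\tilde A^\top y/\nm y$ is standard Gaussian, and is independent of the part of $\tilde A$ orthogonal to $y$. Let $Z_r$ be its best approximation of the stated rank, and put $W_0=bZ_r$. Then
\[
\nm{y-\tilde AW_0}^2/N\longrightarrow(\sqrt\alpha-b\astat)^2+\alpha b^2\astat .
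\]
For $b=\sqrt\alpha/(\alpha+\astat)$, the limit is $\alpha^2/(\alpha+\astat)\le\alpha-\astat+\astat^2/\alpha$, and both norm bounds hold. By \eqref{eq:weak}, replacing $\tilde A$ by $A$ changes the loss by at most $C\varsigma p$.
\end{proof}

\subsection{The posterior at low temperature}

Define
\[
\Lambda=\tau L\,(\gamma_1\cdots\gamma_\ell/\sigma^2)^{1/L},\qquad
\Pen(W)=\Lambda d\sum_is_i(W/\sqrt d)^{2/L},
\]
reading $\gamma_l$ as $n_l/d$. In the present units this agrees asymptotically with \eqref{eq:temp}. Fix the depth and the width ratios, and keep $\sigma$ and $\alpha$ bounded. We write $o_\tau(1)$ for a deterministic bound, valid for large $d$, that tends to zero with $\tau$.

\begin{lemma}\label{lem:cold}
\begin{enumerate}
\item[(i)] Every choice of weights satisfies $\tau\nm\theta^2\ge\Pen(W)$.
\item[(ii)] Fix $C$. Outside a rare event, for all $W_0$ with $\operatorname{rank}W_0\le n_{\min}$ and $\nm{W_0}^2\le CN$,
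\[
\max\{\hat\Phi_p,\mathcal H\}\le\nm{y-AW_0}^2+\Pen(W_0)+o_\tau(1)N .
\]
\item[(iii)] For every dataset, $\av{|R\cdot AW|}\le\frac\tau L\bigl(\av{\nm\theta^2}+P\bigr)+\sqrt\tau\nm y$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $W/\sqrt d=M_1\cdots M_L$ with $M_l=(\tau L/\Lambda d)^{1/2}\theta_l$. H\"older's inequality for Schatten norms and the AM--GM inequality give $\sum_is_i(W/\sqrt d)^{2/L}\le L^{-1}\sum_l\nm{M_l}^2$. This is (i).

For (ii), factor $W_0$ so that each $M_l$ has singular values $s_i(W_0/\sqrt d)^{1/L}$. The resulting weights $\theta^0$ give equality in (i). The Gibbs variational principle with trial law $\nu=\mathcal N(\theta^0,\tau I)$ yields
\[
\hat\Phi_p\le\E_\nu\nm{y-AW}^2+\Pen(W_0)+\tau P(\tau-1-\log\tau).
\]
By multilinearity, $\E_\nu W=W_0$. Each $M_l$ has Schatten $2L$-norm $\mathcal O(d^{1/2L})$. Its perturbation under $\nu$ has norm $\mathcal O(\sqrt\tau\,d^{1/2L})$, because $\tau L/\Lambda$ is bounded. Expanding the product and using H\"older's inequality gives $\E_\nu\nm{W-W_0}^2\le C\tau N$. Since $\nm A_{\op}\le2+\sqrt\alpha$ outside a rare event, this proves the bound on $\hat\Phi_p$. The bound on $\mathcal H$ follows from \eqref{eq:tail} with $b=\tau$ and Markov's inequality.

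For (iii), condition on all layers except $\theta_l$, and write $AW=B\theta_l$. Then $\theta_l$ is Gaussian with precision $\Pi=I+B^\top B/\tau$ and mean $\mu=\Pi^{-1}B^\top y/\tau$. Moreover,
\[
\nm{\theta_l}^2-R\cdot AW/\tau=\theta_l^\top\Pi(\theta_l-\mu).
\]
The right side has mean absolute value at most $\dim\theta_l+(\mu^\top\Pi\mu)^{1/2}\le\dim\theta_l+\nm y/\sqrt\tau$. Multiply by $\tau$ and average over $l$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:bottleneck} and \ref{thm:depth}}

Suppose that (H1)--(H3) hold along all sequences with $p/N\in I=[\alpha_0,\alpha_1]$, with the $\zeta$ that Lemma~\ref{lem:step} assigns to $M$ and $\delta^2/2$. Then there is $c>0$ such that, for large $d$ and $p/N\in I$,
\[
\mathcal V_p<c\quad\Longrightarrow\quad\Phi_{p+1}-\Phi_p\ge1-\delta^2 .
\]
Otherwise some subsequence would contradict the lemma. All other increments are nonnegative, so summing over $p$ gives
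\begin{equation}\label{eq:count}
\mathcal G(I)\ \ge\ \alpha_1-\alpha_0-\delta^2\alpha_1-\limsup\Phi_{\lfloor\alpha_1N\rfloor}/N .
\end{equation}
By \eqref{eq:tail}, $\hat\Phi_p/N$ is uniformly integrable, so it suffices to bound it in probability.

\emph{Bottleneck.} Take $\alpha_0=(1+\delta)\aalg$ and $\alpha_1=\aalg/\delta$. Lemma~\ref{lem:lower} applies with $m=n_{\min}$ and $\delta/2$. It shows that the loss has a minimizer $W_0$ among matrices of rank at most $n_{\min}$, and that $\nm{W_0}^2\le CN$. Since $\sigma$ is fixed, $\Lambda\to0$ with $\tau$. Lemma~\ref{lem:cold}(ii) then gives
\[
\nm R^2+\tau\nm\theta^2\le\nm{y-AW_0}^2+o_\tau(1)N .
\]
By minimality of $W_0$, it follows that $\tau\nm\theta^2\le o_\tau(1)N$ and $\nm R^2\le2p$ outside a rare event.

Lemma~\ref{lem:lower} now gives (H1), with $M$ depending only on $\delta$. Equation \eqref{eq:weak} gives (H2) if $\varsigma\sqrt M\le\zeta$. Lemma~\ref{lem:cold}(iii) gives (H3) for small $\tau$. Inserting Lemmas \ref{lem:upper} and \ref{lem:cold}(ii) into \eqref{eq:count}, and using $\astat\le4\aalg$, we obtain
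\[
\mathcal G(I)\ge\astat-(1+18\delta+C\varsigma/\delta)\aalg-o_\tau(1).
\]
Theorem~\ref{thm:bottleneck} follows once $C\varsigma_0\le\delta^2$ and $\tau$ is small.

\emph{Depth.} Take $\alpha_0=\delta$ and $\alpha_1=1/\delta$, with $\delta\le(2+\sqrt\kappa)^{-2}$. Now $\Lambda$ is fixed, and $\tau\to0$ with $\sigma$. Since $\varsigma^2\le1/(1+\eta^2)$, we can make $\varsigma$ small by the choice of $\eta_0$. Lemma~\ref{lem:cold}(i) and (ii), with $W_0=0$, give
\begin{equation}\label{eq:budget}
\nm R^2+\Pen(W)\le\nm R^2+\tau\nm\theta^2\le(1+o_\tau(1))\,p
\end{equation}
outside a rare event.

Choose $\delta'>0$ with $(1+\delta')^2(1+\kappa)<\Lambda$. Then choose $\rho\in(0,1)$ with $(2+\sqrt\alpha)\rho\le\frac12\sqrt{c_{\delta'}\alpha}$ on $I$. Let $W'$ retain the singular values of $W$ that exceed $\rho\sqrt d$. By \eqref{eq:budget},
\[
\operatorname{rank}W'\le\rho^{-2/L}(1+o_\tau(1))\frac{p}{\Lambda d}\le\frac{p}{(1+\delta')(d+k)},
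\]
provided that $\rho^{-2/L}\le1+\delta'$ and $\tau$ is small. Thus Lemma~\ref{lem:lower} applies to $W'$. Since $\nm{W-W'}^2\le\rho^2N$,
\[
\nm R\ge\tfrac12\bigl[c_{\delta'}\,p\,(1+\nm{W'}^2/N)\bigr]^{1/2}.
\]
Together with \eqref{eq:budget}, this gives (H1) with $M=8/c_{\delta'}$, which depends on neither depth nor widths. As before, (H2) holds for small $\varsigma$. By Lemma~\ref{lem:cold}(iii) and \eqref{eq:budget}, the left side of (H3) is at most $2/L+o_\tau(1)$, which is below $\zeta$ for large $L$ and small $\tau$.

Finally, apply Lemma~\ref{lem:upper} at $\alpha_1$, with the $r$ that attains $\Omega$. Its matrix has $\nm{W_0}_{\op}\le\sqrt d$, so $\Pen(W_0)/N\le\Lambda r/\kappa+o(1)$. Since $\astat\le1$, \eqref{eq:count} gives
\[
\mathcal G(I)\ge\Omega-3\delta-C\varsigma/\delta-o_\tau(1).
\]
This proves Theorem~\ref{thm:depth}.\qed

\section{Decoupling for strongly log-concave priors}\label{app:logconcave}

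A $c$-strongly log-concave measure satisfies the covariance bound \cite{bl}
\begin{equation}\label{eq:poincare}
|\Cov(f,g)|\le c^{-1}\av{\nm{\nabla f}^2}^{1/2}\av{\nm{\nabla g}^2}^{1/2}.
\end{equation}
Its Lipschitz functions are sub-Gaussian, and its marginals are $c$-strongly log-concave.

\begin{lemma}\label{lem:decouple}
Let the prior $\rho$ on $W$ be $c$-strongly log-concave, with $\int\nm W^2d\rho\le CN$. Then $\mathcal V_p=\mathcal O(1/N)$, and $(\epsilon^b,\epsilon^v)$ satisfies \eqref{eq:rs} for the denoiser built from $\rho$. Any bounded sequence of nonnegative solutions with $v$ bounded away from zero differs from it by $o(1)$.
\end{lemma}

\begin{proof}
The first claim holds because $\Sigma\preceq I/c$. For the rest, let $\Delta=W-W_*$, $s\in[0,1]$, and $x=(\tau',e,b,h)$, and define
\[
r=\frac{\sqrt s\,A\Delta-\sqrt e\,\xi}{\tau'},\qquad
H=-\frac{\tau'}2\nm r^2-\frac p2\log\tau'-\frac b2\nm\Delta^2+\sqrt h\,Z\cdot\Delta,\qquad
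F=\frac1N\E\log\int e^Hd\rho .
\]
The point $s=1$, $x=(\tau,\eta^2,0,0)$ is the regression problem. At $s=0$, $b=1/t$, $h=v/t^2$, the Gibbs measure is the denoising posterior. For replicas $i,j$, put $Q_{ij}=\Delta^i\cdot\Delta^j/N$ and $R_{ij}=r^i\cdot r^j/N$. Reading $\alpha$ as $p/N$, set
\[
q=\E\av{Q_{12}},\quad z=\E\av{Q_{11}-Q_{12}},\quad
\hat q=\E\av{R_{12}},\quad \hat z=\alpha/\tau'-\E\av{R_{11}-R_{12}} .
\]
All four are nonnegative. For $\hat z$, this follows from the Brascamp--Lieb bound $\Cov(\Delta)\preceq(cI+sA^\top A/\tau')^{-1}$.

\emph{Regularity.} Keep $x$ bounded and $\tau'$ bounded below. Let $\Xi=N(1+\nm A_{\op}^2)+\nm\xi^2+\nm Z^2$. Jensen's inequality gives $\int e^Hd\rho\ge e^{-C\Xi}$, and the Gaussian tails of $\rho$ then give $\av{e^{c'\nm\Delta^2}}\le e^{C\Xi}$. So $Q_{ij}$ and $R_{ij}$ have bounded moments of all orders, and the following estimates hold in every $L^j$.

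The gradient of $Q_{ij}$ is $\mathcal O(N^{-1/2})$. The derivative of $H$ along any unit vector in the standard Gaussian variables $(\sqrt NA,\xi,Z)$ has $W$-gradient $\mathcal O(1)$, uniformly in that vector. By \eqref{eq:poincare} and the Gaussian Poincar\'e inequality, $Q_{ij}$ therefore has total variance $\mathcal O(1/N)$.

The first and second derivatives of $H$ in $(\sqrt s,\tau',\sqrt e,b,\sqrt h)$ are $\mathcal O(N)$, and the first derivatives have $W$-gradient $\mathcal O(\sqrt N)$. By \eqref{eq:poincare}, $q$ and $z$ are Lipschitz in these variables, uniformly in $N$. For the same reason, $\nabla_xF$ and $\nabla_x^2F$ are uniformly bounded for $x$ in compact subsets of $(0,\infty)^4$.

\emph{Characteristics.} Gaussian integration by parts gives
\[
F_{\tau'}=\frac{\hat q-\hat z}2,\quad F_e=-\frac{\hat z}2,\quad F_b=-\frac{q+z}2,\quad F_h=\frac z2,\quad
F_s=-\frac12\E\Bigl\langle Q_{11}\Bigl(\frac\alpha{\tau'}-R_{11}\Bigr)+Q_{12}R_{12}\Bigr\rangle .
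\]
Since $Q_{ij}$ concentrates, $F_s=\mathsf H(\nabla_xF)+\mathcal O(N^{-1/2})$, where
\[
\mathsf H=2F_hF_{\tau'}-2(F_b+F_h)F_e,\qquad \nabla\mathsf H=(z,q,\hat z,\hat q).
\]
Take a point with gradient $g_0=\nabla_xF$, and follow the line $\dot x=-\nabla\mathsf H(g_0)$ through it, within a compact subset of $(0,\infty)^4$. Let $\tilde F$ be $F$ mollified in $x$ at scale $N^{-1/4}$, and let $g(s)=\nabla_x\tilde F(s,x(s))$. Differentiating the mollified equation and using the Hessian bound,
\[
\dot g=\nabla_x^2\tilde F\,[\nabla\mathsf H(g)-\nabla\mathsf H(g_0)]+\mathcal O(N^{-1/4}).
\]
By Gr\"onwall's inequality, $(z,q,\hat z,\hat q)$ is constant along the line up to $\mathcal O(N^{-1/4})$.

Start at $s=1$ from $x_1=(\tau,\eta^2+\delta,\delta,\delta)$. The line $x_1+(1-s)(z,q,\hat z,\hat q)$ stays in a compact set. At $s=0$ one has exactly $\hat z=\alpha/\tau'$ and $\hat q=\alpha e/\tau'^2$. Letting $d\to\infty$ and then $\delta\to0$, the Lipschitz bound gives \eqref{eq:rs}.

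Conversely, given a solution of \eqref{eq:rs}, start at $s=0$ from $(\alpha t,\alpha v,1/t,v/t^2)$. At $s=1-\delta$ the line reaches $(\tau,\eta^2,0,0)+\delta(z,q,1/t,v/t^2)+o(1)$. The same two limits identify $(q,z)$ with $(\epsilon^b,\epsilon^v)$.
\end{proof}

\section{Localization of the posterior of a wide network}\label{app:local}

The deep prior has heavy tails, so Lemma~\ref{lem:decouple} does not apply to it. We construct a strongly log-concave prior with almost the same posterior. Constants here do not depend on the widths. They depend on the cutoff $K$ below only when written $C_K$. We abbreviate $\gamma=\gamma_{\min}$.

\subsection{Convexity seen from a regular point}

Taking polar decompositions successively from the readout backward gives $W=\sigma GT$ with $T=T_1\cdots T_\ell$. Under the prior, $G$ is a standard Gaussian $d\times k$ matrix, $T_l$ is positive definite, $n_lT_l^2$ is Wishart with $n_l$ degrees of freedom, and all are independent. In the coordinates $x=(W,T_1,\dots,T_\ell)$, the prior density is proportional to $e^{-\Psi_0}$, where
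\[
\Psi_0=\frac12\nm G^2+\sum_l\Bigl[\frac{n_l}2\nm{T_l}^2-(n_l-d-k-1)\log\det T_l-\log\det\mathcal J_{T_l}\Bigr].
\]
Here $G=WT^{-1}/\sigma$, and $\mathcal J_T(S)=TS+ST$ acts on symmetric matrices. Both logarithmic terms are convex when $n_l>d+k$. The posterior potential is $\Psi=\Psi_0+\nm{y-AW}^2/2\tau$. Define
\[
|x|^2=\nm W^2+\sum_ln_l\nm{T_l}^2,\qquad
\mathcal C=\{\nm W_{\op}<K\sqrt d,\ \nm{T_l-I}_{\op}<1/2\ \text{for all }l\},
\]
and write $D_\Psi(x',x)=\Psi(x')-\Psi(x)-\nabla\Psi(x)\cdot(x'-x)$.

Let $x\in\mathcal C$, and let $x'$ be arbitrary. Put $E_0=G'-G$, $E_l=T_l'-T_l$, and $\mathcal D=\nm{E_0}^2+\sum_ln_l\nm{E_l}^2$. Let $\mathcal R$ be the sum of the terms of order at least two in the $E$'s in the expansion of $G'T'_1\cdots T'_\ell$. The derivative of $G$ at $x$ in the direction $x'-x$ is $E_0+\mathcal RT^{-1}$. Therefore
\[
D_{\Psi_0}(x',x)\ge\tfrac12\mathcal D-G\cdot\mathcal RT^{-1}\ge\tfrac12\mathcal D-C_K\sqrt d\,\nm{\mathcal R}_* .
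\]

For $l\ge1$, split $E_l=E_l^<+E_l^>$ according to whether its eigenvalues have modulus at most one. Let $m$ be the total rank of the $E_l^>$. Both $m$ and $\sum_l\nm{E_l^>}_*$ are at most $\mathcal D/n_{\min}$. Put $W^<=\sigma G'\prod_l(T_l+E_l^<)$. If $\gamma$ is large given $K$, then
\begin{equation}\label{eq:split}
\operatorname{rank}(W'-W^<)\le m,\qquad \nm{W^<-W}\le C\sqrt{\mathcal D}.
\end{equation}
The remainder $\mathcal R$ is a sum of three pieces:
\begin{itemize}
\item the corresponding remainder for $W^<$, of nuclear norm at most $C_K\mathcal D/\sqrt{n_{\min}}$;
\item $-G\sum_lT_1\cdots E_l^>\cdots T_\ell$, which obeys the same bound;
\item $(W'-W^<)/\sigma$, of nuclear norm at most $C\sqrt m\,(\nm{W'-W}+\sqrt{\mathcal D})$.
\end{itemize}
Consequently,
\begin{equation}\label{eq:bregman}
D_{\Psi_0}(x',x)\ge\tfrac12\mathcal D-C_K\gamma^{-1/2}\bigl(\mathcal D+\nm{W'-W}^2\bigr).
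\end{equation}

If also $x'\in\mathcal C$, then $m=0$ and $W'=W^<$. For large $\gamma$, \eqref{eq:split} and \eqref{eq:bregman} give
\begin{equation}\label{eq:inside}
D_{\Psi_0}(x',x)\ge\tfrac12c_0|x'-x|^2\qquad(x,x'\in\mathcal C),
\end{equation}
with $c_0$ independent of $K$.

For general $x'$, we use the restricted isometry property \cite{candes}: there is $\varrho>0$ such that, outside a rare event, $\nm M\le C\nm{AM}$ for all $M$ of rank at most $\varrho k$. If $m\le\varrho k$, then \eqref{eq:split} gives $\nm{W'-W}\le C(\nm{A(W'-W)}+\sqrt{\mathcal D})$. The likelihood adds $\nm{A(W'-W)}^2/2\tau$ to \eqref{eq:bregman}. For large $\gamma$, we conclude that
\begin{equation}\label{eq:outside}
D_\Psi(x',x)\ge c|x'-x|^2\qquad(x\in\mathcal C,\ m\le\varrho k).
\end{equation}

\subsection{A log-concave surrogate}

For all $x'$, allowing any symmetric $T'_l$, define
\[
\tilde\Psi_0(x')=\sup_{x\in\mathcal C}\bigl\{\Psi_0(x)+\nabla\Psi_0(x)\cdot(x'-x)+\tfrac12c_0|x'-x|^2\bigr\}.
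\]
This function is finite and $c_0$-strongly convex. By \eqref{eq:inside}, it equals $\Psi_0$ on $\mathcal C$. It is invariant under $(W,T_l)\mapsto(O_1WO_2,O_2^\top T_lO_2)$ for orthogonal $O_1,O_2$. Let $\tilde\Psi$ and $\tilde\pi$ be the corresponding posterior potential and posterior. We claim that under $\tilde\pi$, outside a rare event,
\begin{equation}\label{eq:regular}
\nm W_{\op}\le C\sqrt d,\qquad\nm{T_l-I}_{\op}\le C/\sqrt{\gamma_l}.
\end{equation}

Condition the data on the convex set $\{\nm A_{\op}\le2+\sqrt\alpha,\ \nm\xi^2\le2p\}$, whose complement is rare. At $x_0=(0,I,\dots,I)$, the gradient of $\tilde\Psi$ has components $-A^\top y/\tau$ and $(d+(k+1)/2)I$, so its dual norm is $\mathcal O(\sqrt N)$. The dimension is $\mathcal O(N)$. Strong convexity therefore gives
\begin{equation}\label{eq:second}
\av{|x-x_0|^2}\le CN ,
\end{equation}
and the same bound holds under the surrogate prior.

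A unit variation of $(\sqrt NA,\xi,W_*)$ changes $\nabla_W\tilde\Psi$ at rate at most $C(1+\nm W/\sqrt N)$, as long as $\nm{W_*}^2\le N$. By \eqref{eq:poincare} and \eqref{eq:second}, $\av x$ is a $C$-Lipschitz function of these variables. The conditioned data law is also strongly log-concave. So linear functionals of $x$ of unit dual norm are $C$-sub-Gaussian about the overall mean $(\bar W,\bar T_1,\dots,\bar T_\ell)$. A net argument then gives $\nm{W-\bar W}_{\op}\le C\sqrt d$ and $\nm{T_l-\bar T_l}_{\op}\le C/\sqrt{\gamma_l}$ outside a rare event.

The overall mean is an equivariant Lipschitz function of $W_*$. Reflecting $W_*$ on the left along a unit vector $a$ shows that $\nm{a^\top\bar W}\le C\nm{a^\top W_*}\le CB\sqrt d$. Now reflect on the right so as to exchange two eigenvectors of $\bar T_l$. This moves $W_*$ by at most $2B\sqrt d$, so the two eigenvalues differ by at most $C/\sqrt{\gamma_l}$. By \eqref{eq:second}, some eigenvalue lies within $C/\sqrt{\gamma_l}$ of one. This proves \eqref{eq:regular}.

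We now fix $K$ larger than the constant in \eqref{eq:regular}, and then take $\gamma$ large. The event $x\notin\mathcal C$ is then rare under $\tilde\pi$.

\subsection{Proof of Theorem \ref{thm:rs}}

We use the following transport inequality \cite{cordero}. If $\tilde\pi\propto e^{-\tilde\Psi}$ for a finite convex $\tilde\Psi$ with $\int\nm{\nabla\tilde\Psi}^2d\tilde\pi<\infty$, then for any law $\pi$ there is a coupling of $x\sim\tilde\pi$ and $x'\sim\pi$ under which $D_{\tilde\Psi}(x',x)$ has mean at most $\mathrm{KL}(\pi\Vert\tilde\pi)$.

Take $\pi$ to be the true posterior. Writing out the divergence and cancelling $\tilde\Psi(x')$, we find that the mean of
\begin{equation}\label{eq:transport}
\Psi(x')-\tilde\Psi(x)-\nabla\tilde\Psi(x)\cdot(x'-x)
\end{equation}
is at most $\log\bigl(\int e^{-\tilde\Psi}/\int e^{-\Psi}\bigr)\le-\log\tilde\pi(\mathcal C)$. This is at most $e^{-cd}$ outside a rare set of data. The quantity \eqref{eq:transport} equals $D_\Psi(x',x)$ when $x\in\mathcal C$, and its negative part always has polynomial growth.

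The event $m>\varrho k$ is also rare. For $x\in\mathcal C$, Weyl's inequality shows that it forces $\sum_l\nm{T'_l-I}^2>\varrho k/4$. Under the prior, $T_l$ is $n_l$-strongly log-concave, and $\E\nm{T_l-I}^2\le\E\nm{T_l^2-I}^2=k(k+1)/n_l$. So this deviation has prior probability at most $e^{-c\gamma N}$. By \eqref{eq:tail}, the posterior density relative to the prior is at most $e^{CN}$ outside a rare event, which suffices for large $\gamma$.

Discarding rare events and applying \eqref{eq:outside} gives
\begin{equation}\label{eq:coupling}
\E|x'-x|^2\le e^{-cd}.
\end{equation}
The true and surrogate posteriors thus have the same $\epsilon^b$, $\epsilon^v$, and $\mathcal V_p$ up to $o(1)$, and \eqref{eq:regular} holds for the true posterior.

The argument applies to the denoising problem as well, with $(A,\xi,\tau,\eta^2)$ replaced by $(I,Z,t,v)$. It is uniform for $(t,v)$ in a compact subset of $(0,\infty)\times[0,\infty)$. By \eqref{eq:second}, the compact set we need does not depend on $K$ or $\gamma$, so one surrogate serves for both problems.

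The $W$-marginal of the surrogate prior satisfies the hypotheses of Lemma~\ref{lem:decouple}, which now gives \eqref{eq:rs}. It also gives uniqueness, because \eqref{eq:qz} below shows that $\mathsf q$, and hence $v$, is bounded away from zero for large $\gamma$.\qed

\section{Expansion at large width}\label{app:expansion}

In this appendix $(t,v)$ ranges over a compact set, and $a=\sigma^2/(\sigma^2+t)$. The symbol $\approx$ denotes equality up to $\mathcal O(\lambda^{3/2})+o(1)$. For matrices this is meant in operator norm, outside rare events.

\subsection{NN model}

Let $F_l=U_{l+1}\cdots U_\ell V/\sqrt{n_l\cdots n_\ell}$, $Q_l=F_l^\top F_l$, and $Q_{\ell+1}=I$. Since $Q_l$ is the Gram matrix of $T_l\cdots T_\ell$, \eqref{eq:regular} gives $\nm{Q_l-I}_{\op}\le C\sqrt\lambda$ under the denoising posterior. Put $\mathcal E=Q_1-I$ and $S=Y^\top Y/d$.

Given $Q_1$, the matrix $W$ has posterior mean $YM$ and independent rows of covariance $tM$, where
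\begin{equation}\label{eq:M}
M=\sigma^2Q_1(\sigma^2Q_1+t)^{-1}\approx a+a(1-a)\mathcal E-a^2(1-a)\mathcal E^2 .
\end{equation}
The posterior of the upper layers is their prior reweighted by $e^f$, with
\[
f(Q_1)=-\frac d2\tr\bigl[S(\sigma^2Q_1+t)^{-1}+\log(\sigma^2Q_1+t)\bigr].
\]
For a smooth scalar function $\varphi(Q_1)$ of polynomial growth, Gaussian integration by parts in the leftmost factor of $F_l$ gives
\[
\E_{\mathcal W}[(Q_l-Q_{l+1})\varphi]=\frac2{n_l}\E_{\mathcal W}[Q_1\nabla\varphi\,Q_{l+1}].
\]
Sum over $l$, and put $\bar Q=\sum_lQ_{l+1}/n_l$. The choices $\varphi=e^f$ and $\varphi=\mathcal E_{ij}e^f$ yield
\[
\av{\mathcal E}=2\av{Q_1\nabla f\,\bar Q}\approx\lambda a\Bigl(\frac S{\sigma^2+t}-I\Bigr),\qquad
\av{\mathcal E^2}=\av{Q_1\bar Q+Q_1\tr\bar Q+2Q_1\nabla f\,\bar Q\mathcal E}\approx\lambda\kappa I .
\]
Define $a'=a+\lambda a^2(1-a)(1+\kappa)\bigl(\frac{1+v}{\sigma^2+t}-1\bigr)$ and $S_0=S-(1+\kappa)(1+v)I$. Then
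\[
\av M\approx a'+\frac{\lambda a^2(1-a)}{\sigma^2+t}S_0,\qquad
\av{(M-\av M)^2}\approx\lambda\kappa a^2(1-a)^2 I.
\]
By Wick's formula, $\E\tr S/k=1+v$, and both $\E\,Y\cdot YS_0/N$ and $\E\,W_*\cdot YS_0/N$ equal $\chi+o(1)$. Substituting into
\[
\mathsf z=\frac1k\E\tr\bigl[t\av M+S\av{(M-\av M)^2}\bigr],\qquad
\mathsf q=\frac1N\E\nm{Y\av M-W_*}^2
\]
gives
\begin{equation}\label{eq:qz}
\mathsf z\approx ta',\qquad
\mathsf q\approx(1-a')^2+va'^2-\frac{2\lambda\chi a^2(1-a)^2}{\sigma^2+t}.
\end{equation}

Apart from the last term, these are the LR denoising errors for prior variance $u_{\rm NN}\sigma^2$. The LR fixed point \eqref{eq:lr} is unique and nondegenerate, because $a+\tau/t$ has negative derivative in $t$ and $a^2<a<\alpha$. So the solution of \eqref{eq:rs} lies within $\mathcal O(\lambda)+o(1)$ of it, and the first-order terms may be evaluated there. Solving the linear equation for $q$ multiplies the last term of \eqref{eq:qz} by $\alpha/(\alpha-a^2)$. This proves the NN part of Theorem~\ref{thm:gap}.

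\subsection{RF model}

Given the frozen weights, the columns of $W$ are independent with law $\mathcal N(0,\sigma^2Q)$, where $Q=U_1\cdots U_\ell U_\ell^\top\cdots U_1^\top/(n_1\cdots n_\ell)$. Outside a rare event, $\nm{Q-I}_{\op}\le C\sqrt\lambda$, so Lemma~\ref{lem:decouple} applies. Standard Gaussian moment calculations give $\tr(Q-I)/d\to0$ and $\tr(Q-I)^2/d\to\lambda$.

The denoiser is $MY$, with $M$ given by \eqref{eq:M} with $Q$ in place of $Q_1$. The eigenvalues of $M$ have mean $a'\approx a-\lambda a^2(1-a)$ and variance $\approx\lambda a^2(1-a)^2$. Its eigenvectors are uniformly distributed, so $\nm{(I-M)W_*}^2/N-\tr(I-M)^2/d\to0$ in probability. Hence
\[
\mathsf z\approx ta',\qquad \mathsf q\approx(1-a')^2+va'^2+\lambda(1+v)a^2(1-a)^2 .
\]
Solving \eqref{eq:rs} as before and averaging over the frozen weights completes the proof of Theorem~\ref{thm:gap}.\qed

For matched scales, $v=t$ and $u_{\rm NN}=1$. Differentiating \eqref{eq:lr} at $\sigma^2=1$ gives $(\epsilon^b_{\rm LR})'=0$ and $(\epsilon^v_{\rm LR})'=\Gamma(1+t)/a$. The two RF corrections therefore cancel in the total error, which yields \eqref{eq:matched}.

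\end{document}
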